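\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Multiobjective Accelerated Proximal Gradient Methods\\
  with an Unreliable Subproblem Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent Monotone versions of FISTA, including the multiobjective
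  one by Nishimura, Fukuda and Yamashita, were introduced because badly
  solved subproblems can ruin acceleration. Here we consider convex
  composite multiobjective problems with exact function values and
  gradients, and a subproblem solver that may return arbitrary answers
  without notice. Under the usual assumption on the distance to the
  solutions, we give a method in which no objective ever increases, and
  whose merit function is $O(1/s^2)$ as soon as $s$ calls have had
  relative error at most $1/(2s+14)$, regardless of the number and the
  outcome of the other calls. Its subproblem includes the choice of the
  proximal parameter and grows with the number $k$ of calls. If a known
  positive fraction of the calls is exact, the rate $O(1/k^2)$ holds
  with prescribed parameters and subproblems of bounded size, which for
  a single objective can be ordinary proximal evaluations. For
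  linear-span methods in high dimension, we show that the rate $1/s^2$
  is optimal, and that the deterministic ones based on the subproblem
  of FISTA cannot improve on the order $\min\{1/s,\,k/s^3\}$.
\end{abstract}


\section{Introduction}

We study the composite multiobjective problem
\begin{equation}
  \label{eq:MOP}
  \tag{MOP}
  \min_{x \in \setR^n} \quad F(x) := (F_1(x),\ldots,F_m(x))^\top,
  \qquad F_i := f_i + g_i.
\end{equation}
Each $f_i \colon \setR^n \to \setR$ is a convex function with
$L$-Lipschitz continuous gradient, and each $g_i \colon \setR^n \to
(-\infty,\infty]$ is a closed proper convex function.

Tanabe et al.\ extended the proximal gradient method and its
accelerated version, FISTA~\cite{BT09a}, to this
problem~\cite{TFY19,TFY23}. Both solve a min-max subproblem in each
iteration, usually by an inner numerical method. Since inaccurate
solutions can make FISTA diverge, Beck and Teboulle added a
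monotonicity test to it~\cite{BT09b}, and Nishimura, Fukuda and
Yamashita did the same for several objectives~\cite{NFY22}. The
resulting method, MFISTA, has the rate $O(1/k^2)$ when the subproblems
are solved exactly. This leaves open the question that motivated it:
how far can exact objective values protect acceleration from a bad
subproblem solver?

To our knowledge, all available accelerated rates control the error of
\emph{every} proximal step. For one objective, the errors must be
summable with suitable weights~\cite{SLB11,VSBV13} or satisfy a
relative criterion~\cite{MS13}. For several objectives, Fan et
al.~\cite{FTY26} study a proximal gradient method with absolute and
relative criteria. In a setting of probability measures,
Nguyen~\cite{Ngu26} proves the rate $O(1/k^2)$ for an exact method in
which no objective increases, and for an inexact method whose errors
$\varepsilon_k$ satisfy $\sum_k k^2\varepsilon_k < \infty$. Errors in
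the gradients are a different subject; see, for
instance,~\cite{DGN14,GDH26,ZLHG26}.

Here the values of $F_i$, $f_i$ and $\nabla f_i$ are exact, but only
some calls to the solver succeed. The others return anything, possibly
chosen by an adversary who has seen the whole run, and the method is
not told which calls are which. This covers inner methods stopped
without a certificate, heuristic solvers and silent hardware faults. A
similar model of reliable outer and unreliable inner iterations is
used for linear systems in~\cite{BFHH12}. Suppose that $s$ of the
first $k$ calls succeed and $b = k-s$ fail. Let $u_0$ be the usual
merit function, let $\ell \ge L$, and let $R$ be the squared distance
in Assumption~\ref{as:R}. We prove the following results.
\begin{itemize}
\item[(i)] There is a method in which no objective increases and
  \[
  u_0(x^k) \le \frac{72\,\ell R}{(s+8)(s+9)} \qquad
  \mbox{for all } s \ge 1 \mbox{ and all } b.
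  \]
  A call counts as successful if its relative error is at most
  $1/(2s+14)$. The subproblem is a min-max problem with at most
  $(m+1)k$ terms, and the solver also tunes its proximal parameter.
  With only $(m+1)r$ terms, $s$ is replaced by $s - \lfloor b/r
  \rfloor$ (Theorem~\ref{thm:S}).
\item[(ii)] For fixed $r$ and exact successful calls, the parameter
  can be prescribed, and the bound is $(2+o(1))\ell R/N^2$ as $N = s -
  \lfloor b/r \rfloor \to \infty$ (Theorem~\ref{thm:P}). The constant
  $2$ is the one known for FISTA without failures.
\item[(iii)] A simpler method has the rate $O(1/k^2)$ if a known
  positive fraction of the calls is exact. For $m=1$, each of its calls
  is one ordinary proximal evaluation (Theorem~\ref{thm:plain}).
\item[(iv)] For linear-span methods in high dimension, the order $\ell
  R/s^2$ is optimal. If such a method is deterministic and uses only
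  the subproblem of FISTA, its worst-case error is at least $(\ell
  R/384)\min\{1/s,\,k/s^3\}$ (Section~\ref{sec:lower}). Hence no
  monotonicity test or restart rule added to FISTA can give~(i).
\end{itemize}
The results on failures appear to be new even for $m=1$.

The main idea is to choose subproblems for which one accurate answer
establishes the whole convergence estimate, independently of the
earlier answers. Every answer is then stored as a claim. Exact values
may refute a false claim, but never a true one. Several ingredients
are known. The claims are estimate sequence inequalities in the sense
of Nesterov~\cite{Nes13}. The tuned subproblem is a variant of that in
Neumaier's OSGA~\cite{Neu16}, and the aggregation of cuts goes back to
Kiwiel~\cite{Kiw83}. Accelerated methods with several cuts and a
reliable solver are studied in~\cite{Flo22,GSW24,Lan15}. Undoing steps
after an inconsistency is a standard device in interactive
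coding~\cite{Sch96}.

Section~\ref{sec:prelim} describes the subproblems and the solver.
The methods are stated in Section~\ref{sec:methods} and analyzed in
Section~\ref{sec:convergence}. Section~\ref{sec:lower} contains the
lower bounds, and Section~\ref{sec:final} lists some open questions.


\section{Preliminaries}
\label{sec:prelim}

Inequalities between vectors are componentwise, $\norm{\cdot}$ is the
Euclidean norm, and $t_+ := \max\{t,0\}$. We write $D := \bigcap_i
\dom g_i$, and fix $x^0 \in D$ and a positive number $\ell \ge L$. For
$x,z \in D$, let
\[
\Gamma(x,z) := \min_{i} \big( F_i(x) - F_i(z) \big), \qquad
u_0(x) := \sup_{z \in D} \Gamma(x,z),
\]
and put $u_0 := \infty$ outside $D$. The merit function $u_0$ is
nonnegative and lower semicontinuous. It vanishes at $x$ exactly when
$x$ is weakly Pareto optimal, that is, when no $z$ satisfies $F(z) <
F(x)$~\cite{TFY24}. The next assumption is in force throughout. It
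follows, with the same $R$, from the hypothesis of the rate theorem
in~\cite{NFY22}. Our methods do not use the value of $R$.

\begin{assumption}
  \label{as:R}
  There is $R < \infty$ such that, for every $z$ with $F(z) \le
  F(x^0)$, some $z^*$ satisfies $F(z^*) \le F(z)$ and $\norm{z^* -
  x^0}^2 \le R$.
\end{assumption}

For $y \in \setR^n$ and $i \in \{1,\ldots,m\}$, we call
\[
\psi_{i,y}(z;x) := f_i(y) + \inner{\nabla f_i(y)}{z-y} + g_i(z) - F_i(x),
\qquad x,z \in D,
\]
a \emph{cut} at $y$. The subproblem of FISTA and MFISTA is
\begin{equation}
  \label{eq:fista_sub}
  \min_{z \in D} \; \max_i \psi_{i,y}(z;x) + \frac{\ell}{2}\norm{z-y}^2 .
\end{equation}
One wrong answer can delay MFISTA for an arbitrarily long time. To see
this, take $m=n=1$, $g_1=0$, $f_1(x) = \sqrt{1+x^2}$ and $x^0=1$, and
let all calls but the first be exact. As long as the trial points
$z^k$ are rejected, they satisfy
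\[
\big| z^{k+1} - x^0 - (t_k/t_{k+1})(z^k - x^0) \big| \le 1/\ell,
\]
where $t_k$ are the fixed parameters of FISTA. So, for any $K$, a
sufficiently large $z^1$ gives $x^K = x^0$.

We use subproblems of the same type with other data. A \emph{piece} is
a convex combination of cuts, possibly at different points. It is
stored as one affine function and $m$ weights. For a finite set $\cP$
of pieces, let
\[
M_{\cP}(z;x) := \max_{\phi \in \cP} \phi(z;x), \qquad
Q(z) := \frac12 \norm{z - x^0}^2,
\]
and for $\mu > 0$ consider
\begin{equation}
  \label{eq:sub}
  \min_{z \in D} \; M_{\cP}(z;x) + \mu Q(z).
\end{equation}
In our subproblems every $g_i$ has a positive weight in some piece.
The objective, extended by $\infty$ outside $D$, is therefore closed
and strongly convex, and has a unique minimizer. By the minimax theorem
for finitely many convex functions, the optimal value is the maximum
of $\inf_D (\phi(\cdot\,;x) + \mu Q)$ over the convex combinations
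$\phi$ of the elements of $\cP$. As in~\cite{TFY23}, this dual problem
is posed on a simplex, and evaluating its objective requires the
proximal map of a weighted sum of the $g_i$.

\begin{definition}
  \label{def:answer}
  An \emph{answer} is a pair $(v,\phi)$, where $v \in D$ and $\phi$ is
  a convex combination of the elements of $\cP$, given by its
  multipliers. For $\delta \ge 0$, it is \emph{$\delta$-accurate} for
  the parameter $\mu$ if $\mu > 0$ and
  \begin{equation}
    \label{eq:accurate}
    M_{\cP}(v;x) + \mu Q(v) - \inf_{z \in D} \big( \phi(z;x) + \mu Q(z) \big)
    \le \delta \mu Q(v).
  \end{equation}
  A $0$-accurate answer is called \emph{exact}.
\end{definition}

The solver may return any answer. An output that is not an answer can
be recognized and replaced by an arbitrary one. The methods never
check~\eqref{eq:accurate}, since this would require a reliable
proximal map. We end the section with four elementary facts.

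\begin{lemma}
  \label{lem:basic}
  Let $x,x',v \in D$, and let $\cP$ be a finite set of pieces.
  \begin{itemize}
  \item[(a)] Every piece $\phi$ satisfies $\phi(z;x') \ge \phi(z;x) +
    \Gamma(x,x')$ for all $z \in D$.
  \item[(b)] If $F(x) \le F(x^0)$, $\eta \ge 0$ and $M_{\cP}(\cdot\,;x)
    + \eta Q \ge 0$ on $D$, then $u_0(x) \le \eta R/2$.
  \item[(c)] If $\theta \in [0,1]$, $w \in \setR^n$ and $y = x +
    \theta(w-x)$, then
    \[
    \Gamma\big(x,\, x + \theta(v-x)\big) \ge
    -\theta \max_i \psi_{i,y}(v;x) - \frac{\ell\theta^2}{2}\norm{v-w}^2 .
    \]
  \item[(d)] If $(v,\phi)$ is $\delta$-accurate, then for all $z \in D$,
    \[
    \phi(z;x) + \mu Q(z) \ge M_{\cP}(v;x) + (1-2\delta)\mu Q(v)
    + \frac{\mu}{4}\norm{z-v}^2 .
    \]
    If it is exact, this holds with $\delta = 0$ and $\mu/2$ in place
    of $\mu/4$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) The inequality holds for cuts, and so for their convex
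  combinations.

  (b) By convexity of the $f_i$, every piece satisfies $\phi(z;x) \le
  -\Gamma(x,z)$. If $\Gamma(x,z) > 0$, then $F(z) \le F(x^0)$, and the
  point $z^*$ of Assumption~\ref{as:R} gives
  \[
  \Gamma(x,z) \le \Gamma(x,z^*) \le -M_{\cP}(z^*;x) \le \eta R/2 .
  \]

  (c) Let $z = x + \theta(v-x)$. The descent lemma yields $F_i(z) -
  F_i(x) \le \psi_{i,y}(z;x) + (\ell/2)\norm{z-y}^2$. It remains to use
  $z-y = \theta(v-w)$, the convexity of $\psi_{i,y}(\cdot\,;x)$, and
  $\psi_{i,y}(x;x) \le 0$.

  (d) Let $\Phi := \phi(\cdot\,;x) + \mu Q$ and $\omega := M_{\cP}(v;x)
  + \mu Q(v)$. Then $\Phi(v) \le \omega$, and strong convexity gives
  \[
  \omega - \delta\mu Q(v) \le \Phi\Big(\frac{z+v}{2}\Big)
  \le \frac{\Phi(z) + \omega}{2} - \frac{\mu}{8}\norm{z-v}^2,
  \]
  which is the first claim. If $\delta = 0$, then $v$ minimizes $\Phi$
  on $D$ and $\Phi(v) = \omega$, so the second claim follows from
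  strong convexity.
\end{proof}


\section{The proposed methods}
\label{sec:methods}

The first method keeps a stack of \emph{records}, numbered by their
heights $j = 0,\ldots,h$. Record $0$ consists of the point $w_0 :=
x^0$. Record $j \ge 1$ consists of a piece $\phi_j$ and a point $w_j
\in \setR^n$. Let $\kappa$ and $\eta_j$ be the positive parameters
specified below, and let $x$ be the current iterate. We say that
record $j \ge 1$ \emph{passes the test at} $z \in D$ if
\begin{equation}
  \label{eq:test}
  \phi_j(z;x) + \eta_j Q(z) \ge \frac{\kappa\eta_j}{2}\norm{z - w_j}^2 .
\end{equation}
Record $0$ passes every test by convention. A record is \emph{valid}
if it passes the test at all $z \in D$. By Lemma~\ref{lem:basic}(b), a
valid record at height $j \ge 1$ implies $u_0(x) \le \eta_j R/2$.

The method cannot know which records are valid. It therefore prepares
an accelerated step from each of the top $r$ records, and merges these
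steps into one subproblem. The answer is placed on the highest of
these records that it does not refute.

\begin{algorithm}[hbtp]
  \caption{Monotone accelerated method with memory}
  \label{alg:memory}
  \begin{algorithmic}[1]
    \REQUIRE $x^0 \in D$, $\ell \ge L$, $r \in \{1,2,\ldots\} \cup
    \{\infty\}$, Rule S or P, $h := 0$, $w_0 := x^0$, $\theta_0 := 1$.
    \FOR{$k = 1,2,\ldots$}
    \STATE $x := x^{k-1}$ and $W := \{ j \ge 0 \mid h-r < j \le h \}$.
    \STATE Let $\cP$ consist of the pieces $\phi_j$, $j \in W \setminus
    \{0\}$, and the $m$ cuts at each of the points $x + \theta_j(w_j -
    x)$, $j \in W$.
    \STATE Call the solver for~\eqref{eq:sub}, with $\mu$ as in the rule,
    and receive $(v,\phi)$.
    \STATE Let $x^k$ maximize $\Gamma(x,\cdot)$ over $\{x\} \cup \{ x +
    \theta_j(v-x) \mid j \in W \}$.
    \IF{some record in $W$ passes the test at $v$, with $x = x^{k-1}$,}
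    \STATE Let $j$ be the highest such record, and delete the records
    above it.
    \STATE $h := j+1$, \; $\phi_{j+1} := \phi$, \; $w_{j+1} := x^0 +
    \tau (v - x^0)$.
    \ELSE
    \STATE Delete the $r$ records in $W$, and set $h := h-r$.
    \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\paragraph{Rule S (self-tuned parameter).}
Let
\[
\kappa := \frac13, \quad
\eta_j := \frac{144\,\ell}{(j+8)(j+9)} \;\; (j \ge 0), \quad
\theta_j := \frac{4}{j+8} \;\; (j \ge 1), \quad
\tau := \frac{\mu}{2\eta_{j+1} - \mu}.
\]
The parameter $\mu$ is read off from the answer:
\begin{equation}
  \label{eq:mu}
  \mu := \min\Big\{ \ell,\; \frac{-M_{\cP}(v;x)}{Q(v)} \Big\}
  \quad \mbox{if } M_{\cP}(v;x) < 0, \qquad \mu := 0 \quad \mbox{otherwise},
\end{equation}
where the quotient is $\infty$ if $Q(v) = 0$. Accuracy refers to this
value of $\mu$. If record $j$ passes the test at $v$, then
\begin{equation}
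  \label{eq:mu_bound}
  \mu \le \eta_j \le \tfrac54\,\eta_{j+1},
\end{equation}
so $\tau$ is well defined. Indeed, $\mu \le \ell \le \eta_0$, and for
$j \ge 1$ the test gives $M_{\cP}(v;x) \ge -\eta_j Q(v)$.

In other words, the solver is asked to solve~\eqref{eq:sub} with $\mu =
\ell$ if the optimal value is then negative, and otherwise with the
$\mu \in (0,\ell]$ that makes the optimal value zero. An exact answer
exists unless $x$ is already weakly Pareto optimal. To see this, note
that $u_0(x) > 0$ implies $\inf_D M_{\cP}(\cdot\,;x) < 0$ by
Lemma~\ref{lem:basic}(b). The optimal value of~\eqref{eq:sub} is
continuous in $\mu > 0$ and tends to this infimum as $\mu \downarrow
0$. Moreover, when the optimal value is zero, the solution is not
$x^0$, since otherwise $x^0$ would minimize $M_{\cP}(\cdot\,;x)$ with
value zero.

\paragraph{Rule P (prescribed parameter, $r < \infty$).}
Let $\kappa := 1$ and $\eta_1 := 2\ell$. For $j \ge 1$, define
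$\theta_j, \beta_j \in (0,1)$ and $\eta_{j+1}$ by
\begin{equation}
  \label{eq:ruleP}
  \ell\theta_j^2 = (1-\theta_j)\eta_j, \qquad
  \beta_j + 2r^2\beta_j^2 = \theta_j, \qquad
  \eta_{j+1} = (1-\beta_j)\eta_j .
\end{equation}
The solver is called with $\mu := \eta_{h+1}$, where $h$ is the height
at the time of the call, and $\tau := \mu/\eta_{j+1}$.

\medskip

Iteration $k$ makes one call, with at most $(m+1)\min\{r,k\}$ pieces.
It evaluates the gradients at no more than $\min\{r,k\}$ points and the
objectives at $O(\min\{r,k\})$ points.

The second method uses only the top record, and repeats each call up
to $r < \infty$ times. It has the parameters of FISTA:
\[
t_0 := 0, \quad t_{j+1} := \frac{1+\sqrt{1+4t_j^2}}{2}, \quad
\theta_j := \frac{1}{t_{j+1}}, \quad \eta_{j+1} := \ell\theta_j^2
\qquad (j \ge 0).
\]
For $j \ge 1$, they satisfy $(1-\theta_j)\eta_j = \eta_{j+1}$ and $t_j
\ge (j+1)/2$. Record $j \ge 1$ now consists of a point $w_j$ and a set
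$\cB_j$ of at most $r$ pieces. Its test is~\eqref{eq:test} with $\kappa
= 1$ and $M_{\cB_j}$ in place of $\phi_j$. We write $x^k$ for the value
of $x$ after $k$ calls have been processed.

\begin{algorithm}[hbtp]
  \caption{Monotone accelerated method with repetition}
  \label{alg:plain}
  \begin{algorithmic}[1]
    \REQUIRE $x := x^0 \in D$, $\ell \ge L$, $r \in \{1,2,\ldots\}$, $h
    := 0$, $w_0 := x^0$.
    \LOOP
    \STATE $\theta := \theta_h$, \; $\mu := \eta_{h+1}$, \; $y := x +
    \theta(w_h - x)$.
    \STATE $\cP := \{ (1-\theta)\phi + \theta\psi_{i,y} \mid \phi \in
    \cB_h,\ 1 \le i \le m \}$, or the set of cuts at $y$ if $h = 0$.
    \STATE Call the solver for~\eqref{eq:sub} up to $r$ times. After
    each call, let $v$ be the point returned in this round with the
    smallest objective value in~\eqref{eq:sub}. Stop calling if record
    $h$ fails the test at $v$.
    \IF{record $h$ failed the test,}
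    \STATE Delete it, and set $h := h-1$.
    \ELSE
    \STATE If $\Gamma(x, x+\theta(v-x)) \ge 0$, replace $x$ by
    $x+\theta(v-x)$.
    \STATE $h := h+1$, \; $w_h := v$, and let $\cB_h$ be the set of
    pieces returned in this round.
    \ENDIF
    \ENDLOOP
  \end{algorithmic}
\end{algorithm}

The subproblem of Algorithm~\ref{alg:plain} has at most $rm$ pieces. If
$m=1$, then by induction $\cP$ and $\cB_h$ are singletons for every
$r$, and each call is one evaluation of the proximal map of $g_1/\mu$.

In both algorithms, $F(x^k) \le F(x^{k-1})$ whatever the solver
returns, so $F$ is strongly decreasing in the sense of~\cite{NFY22}.
Hence $u_0(x^k)$ is nonincreasing, and a valid record remains valid by
Lemma~\ref{lem:basic}(a). Since every deleted record has failed a
test, \emph{a valid record is never deleted}.


\section{Convergence analysis}
\label{sec:convergence}

We begin with one iteration of Algorithm~\ref{alg:memory}, and write
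\[
M := M_{\cP}(v;x^{k-1}), \qquad \gamma := \Gamma(x^{k-1},x^k) \ge 0 .
\]
Let $\nu_0 := \ell$ and $\nu_j := (1-\theta_j)\eta_j$ for $j \ge 1$.
Both rules satisfy
\begin{equation}
  \label{eq:compat}
  \ell\theta_j^2 \le \kappa\nu_j \qquad \mbox{for all } j \ge 1.
\end{equation}
For Rule P this is an equality. For Rule S, with $q := j+8$, we have
\begin{equation}
  \label{eq:nuS}
  \nu_j = \Big(1 - \frac4q\Big)\eta_j = \frac{144\,\ell\,(q-4)}{q^2(q+1)}
  \qquad \mbox{for all } j \ge 0,
\end{equation}
so~\eqref{eq:compat} reduces to $q+1 \le 3(q-4)$. Formula
\eqref{eq:nuS} also shows that $\nu_j$ decreases with $j$. We will use
the following identity, which holds for real $a_1,a_2$ with $a_1+a_2 >
0$ and $w := x^0 + \frac{a_2}{a_1+a_2}(v-x^0)$:
\begin{equation}
  \label{eq:square}
  a_1 Q(z) + \frac{a_2}{2}\norm{z-v}^2
  = \frac{a_1+a_2}{2}\norm{z-w}^2 + \frac{a_1a_2}{a_1+a_2}\,Q(v).
\end{equation}

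The first lemma requires neither a valid record nor an accurate answer.

\begin{lemma}
  \label{lem:pass}
  If record $j \in W$ passes the test at $v$, then $M + \gamma \ge
  -\nu_j Q(v)$.
\end{lemma}

\begin{proof}
  The cuts at $x + \theta_j(w_j-x)$ belong to $\cP$. Therefore, Step~5
  and Lemma~\ref{lem:basic}(c) give
  \[
  M + \gamma \ge (1-\theta_j)M - \frac{\ell\theta_j^2}{2}\norm{v-w_j}^2 .
  \]
  For $j=0$, the right-hand side equals $-\ell Q(v)$. For $j \ge 1$, we
  have $M \ge \phi_j(v;x^{k-1})$. By~\eqref{eq:test}, the right-hand
  side is then at least
  \[
  -\nu_j Q(v) + \frac{\kappa\nu_j - \ell\theta_j^2}{2}\norm{v-w_j}^2,
  \]
  and~\eqref{eq:compat} completes the proof.
\end{proof}

The next two lemmas show that an accurate answer creates a valid
record, even when it is placed on an invalid one.

\begin{lemma}
  \label{lem:S}
  Under Rule S, suppose that record $j \in W$ passes the test at $v$.
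  Let $p \in \{0,\ldots,j\}$, and let the answer be $\delta$-accurate
  with $\delta \le 1/(2p+16)$. Then, with $\eta := \eta_{p+1}$ and $w :=
  x^0 + \frac{\mu}{2\eta-\mu}(v-x^0)$,
  \[
  \phi(z;x^k) + \eta Q(z) \ge \frac{\kappa\eta}{2}\norm{z-w}^2
  \qquad \mbox{for all } z \in D.
  \]
\end{lemma}

\begin{proof}
  We first claim that $M + \gamma \ge -\min\{\mu,\nu_p\}\,Q(v)$. The
  bound with $\nu_p$ follows from Lemma~\ref{lem:pass} and $\nu_j \le
  \nu_p$. If $\mu = \ell$, nothing more is needed, because $\nu_p \le
  \ell$. If $0 < \mu < \ell$, then $M = -\mu Q(v)$ by~\eqref{eq:mu}, and
  $\gamma \ge 0$ gives the bound with $\mu$.

  Combining the claim with Lemma~\ref{lem:basic}(a) and (d), we obtain
  \[
  \phi(z;x^k) + \eta Q(z) \ge (\eta-\mu)Q(z) + \frac{\mu}{4}\norm{z-v}^2
  + \big( (\mu-\nu_p)_+ - 2\delta\mu \big) Q(v).
  \]
  Let $q := p+8$, $t := \mu/\eta$ and $\sigma := \nu_p/\eta$.
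  From~\eqref{eq:mu_bound}, $\eta_j \le \eta_p$ and~\eqref{eq:nuS},
  \[
  0 < t \le \frac{\eta_p}{\eta_{p+1}} = 1 + \frac2q, \qquad
  \sigma = \Big(1-\frac4q\Big)\Big(1+\frac2q\Big) \le 1 - \frac2q .
  \]
  We apply~\eqref{eq:square} with $a_1 = \eta-\mu$ and $a_2 = \mu/2$.
  Since $a_1+a_2 = \eta(1-t/2) \ge 3\eta/8 \ge \kappa\eta$, this gives
  \[
  \phi(z;x^k) + \eta Q(z) \ge \frac{\kappa\eta}{2}\norm{z-w}^2
  + \mu \big( \pi(t) - 2\delta \big) Q(v),
  \]
  where
  \[
  \pi(t) := \Big(1-\frac{\sigma}{t}\Big)_+ + \frac{1-t}{2-t}.
  \]
  The function $\pi$ decreases on $(0,\sigma]$ and is concave on
  $[\sigma, 1+2/q]$. Its minimum on $(0,1+2/q]$ is thus one of the values
  \[
  \pi(\sigma) = \frac{1-\sigma}{2-\sigma} \ge \frac{2}{q+2} \ge \frac1q,
  \qquad
  \pi\Big(1+\frac2q\Big) = \frac4q - \frac{2}{q-2} \ge \frac1q .
  \]
  As $2\delta \le 1/q$, the result follows.
\end{proof}

\begin{lemma}
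  \label{lem:P}
  Under Rule P, every record created from an exact answer is valid.
\end{lemma}

\begin{proof}
  Let $h$ be the height at the time of the call, and let the new record
  have height $j+1$. Put $\eta := \eta_{j+1}$ and $t := \mu/\eta$.
  Lemma~\ref{lem:basic}(a) and (d), together with Lemma~\ref{lem:pass},
  give
  \[
  \phi(z;x^k) + \mu Q(z) \ge (\mu-\nu_j)Q(v) + \frac{\mu}{2}\norm{z-v}^2 .
  \]
  Adding $(\eta-\mu)Q(z)$ and using~\eqref{eq:square}, we get
  \[
  \phi(z;x^k) + \eta Q(z) \ge \frac{\eta}{2}\norm{z-w_{j+1}}^2
  + \eta \Big( 1 - (1-t)^2 - \frac{\nu_j}{\eta} \Big) Q(v).
  \]
  It suffices to show that the last coefficient is nonnegative. The
  three sequences in~\eqref{eq:ruleP} are decreasing, and $t =
  \prod_{i=j+1}^{h}(1-\beta_i)$ has fewer than $r$ factors. Hence $0 \le
  1-t \le r\beta_{j+1}$. If $j=0$, then $\nu_0/\eta = 1/2$ and
  $r^2\beta_1^2 \le 1/2$. If $j \ge 1$, then
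  \[
  \frac{\nu_j}{\eta} = \frac{1-\theta_j}{1-\beta_j}
  \le 1 - (\theta_j - \beta_j) = 1 - 2r^2\beta_j^2 \le 1 - (1-t)^2 .
  \qedhere
  \]
\end{proof}

We now count the records. Below, $\lfloor b/r \rfloor := 0$ when $r =
\infty$.

\begin{lemma}
  \label{lem:count}
  Let $N \ge 1$ be an integer. Label $s$ of the first $k$ calls of
  Algorithm~\ref{alg:memory} as successful, and the other $b$ as
  failed. Suppose that every record created by a successful call at a
  height less than $N$ is valid. If $s - \lfloor b/r \rfloor \ge N$,
  then some successful call creates a record at a height of at least
  $N$.
\end{lemma}

\begin{proof}
  Suppose not. Then the records created by successful calls are valid
  and never deleted. They have distinct heights in $\{1,\ldots,N-1\}$,
  so there are at most $N-1$ of them. A call that creates no record
  deletes $r$ records, all created by failed calls. There are at most
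  $\lfloor b/r \rfloor$ such calls. Thus $s \le N-1+\lfloor b/r
  \rfloor$, a contradiction.
\end{proof}

The following is our main result.

\begin{theorem}
  \label{thm:S}
  Let Assumption~\ref{as:R} hold, and let $\{x^k\}$ be generated by
  Algorithm~\ref{alg:memory} with Rule S and $r \le \infty$. Let $N \ge
  1$ be an integer. Suppose that $s$ of the first $k$ answers are
  $\delta$-accurate with $\delta = 1/(2N+14)$, and that the other $b =
  k-s$ are arbitrary. If $s - \lfloor b/r \rfloor \ge N$, then
  \[
  u_0(x^k) \le \frac{72\,\ell R}{(N+8)(N+9)} .
  \]
  In particular, for $r = \infty$, any $N$ such answers suffice,
  regardless of the number of other calls.
\end{theorem}

\begin{proof}
  Label the $s$ accurate calls as successful. For every $p \le N-1$, we
  have $\delta \le 1/(2p+16)$. By Lemma~\ref{lem:S} with $p=j$, a
  record created by a successful call at a height $j+1 < N$ is valid.
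  Lemma~\ref{lem:count} then provides a successful call $k' \le k$ in
  which a record $j \ge N-1$ passes the test. Applying
  Lemma~\ref{lem:S} to this call with $p = N-1$, we obtain
  $\phi(\cdot\,;x^{k'}) + \eta_N Q \ge 0$ on $D$. By
  Lemma~\ref{lem:basic}(b), $u_0(x^k) \le u_0(x^{k'}) \le \eta_N R/2$.
\end{proof}

The algorithm does not depend on $N$ or $\delta$, so the theorem applies
to all $N$ in the same run. For $r = \infty$, the bound is thus
determined by the best answers alone. This gives convergence under a
very weak condition.

\begin{corollary}
  Let Assumption~\ref{as:R} hold, and run Algorithm~\ref{alg:memory}
  with Rule S and $r = \infty$. Suppose that, for every $\delta > 0$,
  infinitely many answers are $\delta$-accurate. Then $u_0(x^k) \to 0$,
  and all accumulation points of $\{x^k\}$ are weakly Pareto optimal.
\end{corollary}

\begin{proof}
  For each $N$, Theorem~\ref{thm:S} applies for all large $k$. The last
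  claim follows from the lower semicontinuity of $u_0$.
\end{proof}

With a prescribed parameter and exact successful calls, we recover
asymptotically the constant of FISTA.

\begin{theorem}
  \label{thm:P}
  Let Assumption~\ref{as:R} hold, and let $\{x^k\}$ be generated by
  Algorithm~\ref{alg:memory} with Rule P and $r < \infty$. Let $s_k$ be
  the number of exact answers among the first $k$, and put $N := s_k -
  \lfloor (k-s_k)/r \rfloor$. If $N \ge 1$, then
  \[
  u_0(x^k) \le \frac{\eta_N R}{2} = \big(2+o(1)\big)\frac{\ell R}{N^2},
  \]
  where $o(1)$ depends only on $r$ and $N$, and tends to zero as $N \to
  \infty$. In particular, if $s_k \ge \alpha k$ for all large $k$ and
  $\alpha r > 1$, then
  \[
  \limsup_{k \to \infty} \; s_k^2 \, u_0(x^k)
  \le 2\ell R \Big( 1 - \frac{1}{\alpha r} \Big)^{-2}.
  \]
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lem:P} and~\ref{lem:count}, there is a valid record at
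  a height of at least $N$. The inequality follows from
  Lemma~\ref{lem:basic}(b).

  The sequence $\eta_j/\ell$ depends only on $r$. It tends to zero,
  since a positive limit would keep $\beta_j$ bounded away from zero,
  contradicting the last relation in~\eqref{eq:ruleP}. Hence $\beta_j
  \sim \theta_j \sim \sqrt{\eta_j/\ell}$, and
  \[
  \sqrt{\ell/\eta_{j+1}} - \sqrt{\ell/\eta_j}
  = \sqrt{\ell/\eta_j}\,\big( (1-\beta_j)^{-1/2} - 1 \big) \to \frac12 .
  \]
  Thus $\eta_j \sim 4\ell/j^2$. For the last claim, note that $N \ge s_k
  - k/r \ge s_k(1 - 1/(\alpha r))$ for all large $k$.
\end{proof}

We finally turn to the second method.

\begin{theorem}
  \label{thm:plain}
  Let Assumption~\ref{as:R} hold, and let $\{x^k\}$ be generated by
  Algorithm~\ref{alg:plain}. Let $s$ be the number of exact answers
  among the first $k$, and let $b = k-s$. If $s - \lfloor b/r \rfloor
  \ge rN$ for an integer $N \ge 1$, then
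  \[
  u_0(x^k) \le \frac{2\ell R}{(N+1)^2}.
  \]
\end{theorem}

\begin{proof}
  Consider a round that creates a record, and let $x$ and $x^+$ be the
  iterates before and after it. Put $\omega := M_{\cP}(v;x) + \mu Q(v)$.
  If $h \ge 1$, then $\mu = (1-\theta)\eta_h = \ell\theta^2$, and record
  $h$ passes the test at $v$. Hence
  \begin{align*}
    \omega &= (1-\theta)\big( M_{\cB_h}(v;x) + \eta_h Q(v) \big)
    + \theta \max_i \psi_{i,y}(v;x) \\
    &\ge \frac{\ell\theta^2}{2}\norm{v-w_h}^2 + \theta \max_i \psi_{i,y}(v;x).
  \end{align*}
  If $h = 0$, then $\omega$ equals the last expression. In both cases,
  Lemma~\ref{lem:basic}(c) and Step~8 give $\omega + \Gamma(x,x^+) \ge
  0$.

  Suppose that the round contains an exact answer, with piece $\phi$.
  The point of this answer is the unique solution of~\eqref{eq:sub}, so
  it equals $v$. By Lemma~\ref{lem:basic}(a) and (d),
  \[
  \phi(z;x^+) + \mu Q(z) \ge \omega + \Gamma(x,x^+)
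  + \frac{\mu}{2}\norm{z-v}^2 \ge \frac{\mu}{2}\norm{z-v}^2
  \]
  for all $z \in D$. The new record is therefore valid, and is never
  deleted. Let $N'$ be the number of such rounds.

  Now consider a round that deletes a record. After an exact answer, $v$
  no longer changes within the round, and neither does the outcome of
  the test. So only the last call of this round can be exact. The
  deleted record is invalid, so it was created by $r$ inexact answers.
  There are thus at most $\lfloor b/r \rfloor$ such rounds. An
  unfinished round has at most $r-1$ calls. Altogether,
  \[
  s \le rN' + \lfloor b/r \rfloor + r - 1,
  \]
  which implies $N' \ge N$. Some valid record therefore has a height of
  at least $N$. We conclude by Lemma~\ref{lem:basic}(b), since $\eta_N =
  \ell/t_N^2 \le 4\ell/(N+1)^2$.
\end{proof}

For $r=1$, the subproblem has $m$ pieces, like~\eqref{eq:fista_sub},
and the theorem gives $u_0(x^k) \le 2\ell R/(k-2b+1)^2$ whenever $k >
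2b$. This is the bound of~\cite{NFY22}, with each failure costing two
iterations. If $s \ge \alpha k$ with $\alpha \in (0,1]$, then $r =
\lceil 2/\alpha \rceil$ gives $u_0(x^k) = O(\ell R/(\alpha^4k^2))$ for
$k \ge 2r/\alpha$.


\section{Lower bounds}
\label{sec:lower}

We use the customary span condition~\cite{Nes04}. At any time, let $S$
be the linear span of the gradients computed so far and of the vectors
$v - x^0$, where $v$ ranges over the points returned so far. A
\emph{span method} chooses its evaluation points, its proximal centers
and its output in $x^0 + S$. It may evaluate objectives and gradients
any finite number of times between two calls. FISTA, MFISTA and
Algorithms~\ref{alg:memory} and~\ref{alg:plain} are span methods.

The examples below have $m=1$ and $x^0=0$, so that $u_0(x) = F(x) -
\min F$. Repeating the objective gives the same bounds for any $m$.
The first example splits Nesterov's worst-case quadratic~\cite{Nes04}
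into two interlaced parts, as in~\cite{WS16}. It shows that
Theorem~\ref{thm:S} is optimal up to a constant factor.

\begin{proposition}
  Let $s \ge 1$ and $\ell, R > 0$. There is a problem in dimension
  $2s+2$, with $L = \ell$ and satisfying Assumption~\ref{as:R}, with
  the following property. Consider a span method whose subproblems have
  the form~\eqref{eq:sub}, with any number of pieces, any $\mu > 0$ and
  any center in $x^0 + S$. If at most $s$ calls are answered exactly
  and all other calls return the point $x^0$, then the output $x$
  satisfies
  \[
  u_0(x) \ge \frac{\ell R}{8(s+1)^2}.
  \]
\end{proposition}

\begin{proof}
  Let $c^2 = R/(2s+2)$ and
  \[
  f(x) := \frac{\ell}{4}\Big( (x_1-c)^2 + \sum_{j=1}^{s}(x_{2j+1}-x_{2j})^2 \Big).
  \]
  Let $g$ be the indicator function of $\{x \mid x_{2j-1} = x_{2j},\ 1
  \le j \le s+1\}$. The minimum of $F$ is zero, and it is attained at
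  $(c,\ldots,c)$, whose squared norm is $R$.

  For $0 \le t \le s$, let $E_t$ be the span of the first $2t+1$
  coordinate vectors. Then $\nabla f(E_t) \subseteq E_t$. Suppose that
  $S \subseteq E_t$ with $t < s$. Setting the coordinates after the
  $(2t+2)$nd to zero keeps a point in $D$, leaves all pieces unchanged,
  and does not increase the distance to the center. So the solution of
  the subproblem lies in $E_{t+1}$. By induction, the output lies in
  $E_s$. If it belongs to $D$, then $x_{2s+1} = x_{2s+2} = 0$, and the
  $s+1$ differences in $f$ add up to $-c$. The Cauchy--Schwarz
  inequality gives $f(x) \ge \ell c^2/(4(s+1))$, as claimed.
\end{proof}

We next show that the subproblem of FISTA does not allow such a rate.
A \emph{short-step method} is a deterministic span method that only
calls the solver for~\eqref{eq:fista_sub}, where $\ell$ may be replaced
in each call by any $\ell' \ge \ell$. This includes FISTA with any
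deterministic acceptance test or restart rule.

\begin{theorem}
  \label{thm:lower}
  Let $1 \le s \le k$ be integers and $\ell, R > 0$. There is a
  dimension $n$ such that, for every short-step method making $k$
  calls, there are a problem satisfying Assumption~\ref{as:R} with $L
  \le \ell$ and a sequence of $k$ answers, at least $s$ of them exact,
  for which the output $x$ satisfies
  \[
  u_0(x) \ge \frac{\ell R}{384} \min\Big\{ \frac1s,\; \frac{k}{s^3} \Big\}.
  \]
\end{theorem}

\begin{proof}
  We use a resisting oracle~\cite{NY83} with $f = 0$. After rescaling
  $g$, we may assume that $\ell = 1$. A call then asks for the minimizer
  of $g + (\ell'/2)\norm{\cdot - y}^2$ with $\ell' \ge 1$. Let
  \[
  q := \max\big\{ 1, \min\{ s, \lfloor k/(2s) \rfloor \} \big\},
  \qquad J := \lceil s/q \rceil .
  \]
  These integers satisfy
  \begin{equation}
    \label{eq:qJ}
    s \le qJ \le 2s, \qquad q(J+1) \le 3s, \qquad q^2J \le k, \qquad
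    q \ge \min\{ s, k/(4s) \}.
  \end{equation}
  Define $\rho, a, c > 0$ by $2(J+1)\rho^2 = R$, $a := \rho/(4qJ)$ and
  $c := 2a^2q$. Then $a\rho = 2Jc$.

  \emph{The functions.} On $\setR^{q+1}$, with coordinates $(\xi,
  \zeta_0,\ldots,\zeta_{q-1})$, consider the constraints
  \[
  (C_t) \qquad \xi \le 2at + \sqrt{q}\,\zeta_t, \qquad t = 0,\ldots,q-1.
  \]
  Let $H^+ := -a\xi$ on the set where all of them hold. For $0 \le t <
  q$, let $H_t^- := -a\xi - 2a\zeta_t$ on the set where
  $(C_0),\ldots,(C_{t-1})$ hold, $\zeta_t \ge 0$ and $\xi + \zeta_t \le
  2at$. Each function is $\infty$ outside its set. All of them are
  closed and convex, and vanish at the origin. Each takes the value
  $-a\rho$ at a point of squared norm $2\rho^2$. For $H^+$, take $\xi =
  \rho$ and all $\zeta_t = \rho/\sqrt q$. For $H_t^-$, take $\xi =
  -\rho$, $\zeta_t = \rho$ and the other coordinates zero. Moreover,
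  $H^+, H_t^-, \ldots, H_{q-1}^-$ coincide on the subspace
  \[
  U_t := \{ \zeta_t = \cdots = \zeta_{q-1} = 0 \}.
  \]
  We also put $U_q := \setR^{q+1}$. The adversary will choose
  $H_0,\ldots,H_J$ among these functions, and set
  \[
  g(z_0,\ldots,z_J) := \max\Big\{ -2Jc,\;
  \max_{0 \le i \le J} \big( H_i(z_i) - ic \big) \Big\},
  \qquad z_i \in \setR^{q+1}.
  \]
  For every choice, the minimum $-2Jc$ is attained at a point of squared
  norm $R$. On the other hand, $g(z) \ge -Jc$ whenever $z_J = 0$.

  \emph{The states.} The adversary works in stages $p = 0,\ldots,J-1$,
  and each stage starts with $t=0$. In state $(p,t)$, the functions
  $H_0,\ldots,H_{p-1}$ are fixed, $H_p$ will be one of $H^+, H_t^-,
  \ldots, H_{q-1}^-$, and all points returned so far lie in
  \[
  E_{p,t} := \{ z \mid z_p \in U_t,\ z_{p+1} = \cdots = z_J = 0 \}.
  \]
  All remaining choices give the same $g$ on $E_{p,t}$. So every
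  evaluation requested by the method can be answered correctly.

  Consider a call with center $y \in E_{p,t}$, and let $\tilde g :=
  \max_{i \le p}(H_i(z_i) - ic) \le g$. The minimizer $\tilde z$ of
  \begin{equation}
    \label{eq:trunc}
    \tilde g(z) + \frac{\ell'}{2}\norm{z-y}^2
  \end{equation}
  has $\tilde z_{p+1} = \cdots = \tilde z_J = 0$. If $H_p(\tilde z_p)
  \ge -c$, then $g(\tilde z) = \tilde g(\tilde z)$, and $\tilde z$ is
  the exact answer for any choice of $H_{p+1},\ldots,H_J$.

  For $\xi \in \setR$, let $\chi(\xi)$ be the minimum of
  \[
  \max\Big\{ \max_{i<p} \big( H_i(z_i) - ic \big),\; -a\xi - pc \Big\}
  + \frac{\ell'}{2}\norm{z-y}^2
  \]
  over the points $z \in E_{p,t}$ such that $z_p$ has first coordinate
  $\xi$ and satisfies $(C_0),\ldots,(C_{t-1})$. An empty maximum is
  $-\infty$. Let $z(\xi)$ be the minimizer. The function $\chi$ is
  finite and $1$-strongly convex on $\setR$. Let $\xi^\circ$ be its
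  minimizer.

  \emph{Case 1: $\xi^\circ \le 2a(t+1)$.} If $H_p = H^+$, then
  minimizing~\eqref{eq:trunc} for fixed $\xi$ gives $\zeta_i =
  (\xi-2ai)_+/\sqrt q$ for $i \ge t$, and the value
  \[
  \chi(\xi) + \frac{\ell'}{2q}\sum_{i=t}^{q-1} (\xi - 2ai)_+^2 .
  \]
  The sum is nondecreasing in $\xi$, so the minimizer has $\xi \le
  \xi^\circ \le 2a(t+1)$. Hence $\tilde z \in E_{p,t+1}$ and $H^+(\tilde
  z_p) \ge -2a^2q = -c$. The adversary returns $\tilde z$ and increases
  $t$ by one. This answer is exact if $H_p = H^+$.

  \emph{Case 2: $\xi^\circ > 2a(t+1)$.} The adversary returns $z(2at)
  \in E_{p,t}$ and keeps $t$. We claim that this answer is exact if $H_p
  = H_t^-$. By strong convexity, every subgradient of $\chi$ at $2at$ is
  at most $-(\xi^\circ - 2at) \le -2a$. If $z_p \in \dom H_t^-$, then $0
  \le \zeta_t \le 2at - \xi$, so the value of~\eqref{eq:trunc} at $z$ is
  at least
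  \[
  \chi(\xi) - 2a\zeta_t \ge \chi(2at) + 2a(2at - \xi) - 2a\zeta_t
  \ge \chi(2at).
  \]
  The value $\chi(2at)$ is attained at $z(2at)$, where $H_t^- = -2a^2t
  \ge -c$. This proves the claim.

  \emph{The count.} If $t$ reaches $q$, the stage ends with $H_p :=
  H^+$. If Case~2 occurs $q$ times with the same $t$, the stage ends
  with $H_p := H_t^-$. Either way, the stage contains at most $q^2$
  calls and at least $q$ exact answers. By~\eqref{eq:qJ}, all $J$ stages
  end within $k$ calls and contain at least $s$ exact answers. The
  adversary then sets $H_J := H^+$ and returns the origin in all
  remaining calls.

  Since the method is deterministic, it follows the same run on the
  final function $g$ with these answers. Its output has $z_J = 0$.
  Using~\eqref{eq:qJ} again, we conclude that
  \[
  u_0(x) \ge Jc = \frac{R}{16\,qJ(J+1)} \ge \frac{qR}{96\,s^2}
  \ge \frac{R}{384}\min\Big\{ \frac1s,\; \frac{k}{s^3} \Big\}.
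  \qedhere
  \]
\end{proof}

Thus short-step methods lose the rate $O(1/s^2)$ when $s$ and $k/s$
both tend to infinity. For $k \ge s^2$, they cannot improve on the
non-accelerated order $1/s$, whereas the bound of Theorem~\ref{thm:S}
with $r = \infty$ does not depend on $k$.


\section{Final remarks}
\label{sec:final}

For convex composite multiobjective problems with exact values and
gradients, we have shown that the optimal accelerated rate can be kept,
in terms of the successful calls alone, under any number of unannounced
failures of the solver. A monotonicity test is not enough for this, and
the subproblem has to change as well.

Our bounds count calls to the solver. In Algorithm~\ref{alg:memory},
the size of a subproblem and the number of gradient evaluations per
call grow with the memory $r$, and we have not tested the methods
numerically. Two questions remain open. First, when a fraction $\alpha$
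of the calls is exact and each call is one ordinary proximal
evaluation, our upper and lower bounds have the orders
$\alpha^{-4}k^{-2}$ and $\alpha^{-2}k^{-2}$. Second,
Theorem~\ref{thm:lower} does not decide whether a short-step method can
keep the rate $O(1/k^2)$ for a fixed $\alpha < 1$.


\end{document}
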